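# Cross-Modal Forgetting Vanishes in Wide Centered Sub-LN Transformers Below a Feature-Learning Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Foundation Transformer program asks for one backbone that hosts several modalities without hurting any of them. We prove such a guarantee for a slightly modified Magneto when the modalities are trained in sequence. Sub-LayerNorm already centers the input of every weight matrix, and we center the output as well.

Take this network with fixed depth, bounded context length and large width $d$. Train it on one modality, which has its own embeddings and readouts, by SGD with clipped backpropagation, small steps and bounded total step size. The amount of data is arbitrary. If the feature-learning strength $\tau$ is below a constant independent of $d$, the law of the trained backbone is within $O(\tau+d^{-1/2})$ of its Gaussian initialization in total variation, and the backbone hides the features it has learned. As a result, later training that sees only this backbone causes vanishing forgetting, **whatever its data, optimizer or duration**, provided its net update has bounded operator norm and squared Frobenius norm $o(d)$.

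The protection fails for large $\tau$ and for squared Frobenius norm of order $d$. For Pre-LN, Post-LN and unmodified Sub-LN, it fails at arbitrarily small $\tau$.

| Architecture | All matrix inputs centered | All matrix outputs centered | Protected at small $\tau$ |
|---|---|---|---|
| Pre-LN, Post-LN | no | no | no (Theorem 4.1) |
| Sub-LN | yes | no | no (Theorem 4.1) |
| **Centered Sub-LN** | yes | yes | **yes (Theorem 3.1)** |

## 1 Introduction

Wang et al. (2022) ask two things of a Foundation Transformer. It should train stably, and it should serve different modalities with no loss of quality. Their model, Magneto, places a LayerNorm before every projection. Their analysis addresses the first requirement through the size of one update. The second is supported by experiments alone.

The second requirement is hardest to meet when one modality is learned first and others are then trained for much longer. Sequential training of unified models can destroy an earlier modality (Colasurdo et al., 2026). Width helps in some experiments (Mirzadeh et al., 2022), but the theory is limited. Doan et al. (2021) assume fixed features. Li et al. (2025) merge one-layer Transformers trained on a specific data model. The closest work, by Graldi et al. (2025), derives mean-field equations for a two-layer network trained for finitely many steps per task. In experiments, for tasks with a shared input space, they see a sharp rise in forgetting at a feature-learning strength that transfers across widths.

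A fixed-horizon limit cannot settle the question. Two modalities may start with overlap $d^{-1/2}$, but an overlap that grows geometrically reaches order one in $O(\log d)$ steps.

We avoid following the later training at all. To damage a modality with a low-rank update, one has to find its features. We show that, below a width-independent feature-learning strength, the backbone does not contain the information needed to find them. This requires centering on both sides of each matrix, and Sub-LN supplies one of the two sides.

Our results assume fixed depth and context length, private embeddings and readouts, and a first stage of clipped SGD with small steps and bounded total step size.

- **The old modality is preserved.** Any later update with bounded operator norm and squared Frobenius norm $o(d)$, computed from the trained backbone alone, changes its activations by $o(1)$ (Theorem 3.1).
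- **New modalities are not handicapped.** Any guarantee that holds with probability tending to one from a fresh backbone also holds from the trained one (Theorem 3.2).
- **The main conditions are needed.** Protection fails at large feature-learning strength, at larger Frobenius norm, and for each of the three existing LayerNorm placements (Theorem 4.1).

To our knowledge, this is the first no-forgetting guarantee for deep feature-learning networks that leaves the later optimizer and its number of steps unrestricted.

Several ingredients have precedents. Schraudolph (1998) centered activations and error signals to speed up training. NormFormer (Shleifer et al., 2021) normalizes after the activation. Cheung et al. (2019) separate tasks with random keys, a role played here by ordinary embeddings. Weak spikes in Gaussian matrices produce no outlier (Baik et al., 2005) and can be undetectable (Montanari et al., 2015; Perry et al., 2018), and we borrow the second-moment method of the latter works. Ba et al. (2022) relate one gradient step to such a spike.

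The new difficulty is that a whole training run is a nonlinear function of the very noise that must hide it. We resolve this with an exact change of variables for two runs that end at the same backbone.

## 2 TL;DR for Practitioners

```python
def centered_subln(x):    # act: activation function or attention
    return x + fout(LN(act(center(fin(LN(x))))))
```

The operation `center` subtracts the mean over features, separately within each head in attention. It is the only architectural addition to Sub-LN. The guarantee concerns the following recipe.

1. Share the weight matrices. Use no biases or LayerNorm gains.
2. Give each modality independently initialized embeddings and readouts.
3. Train the modality to be protected in the maximal-update parameterization, with clipping and a small constant $\tau$.
4. Pass on only the trained backbone, and bound the norms of all later changes to it.

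The theorems concern large width. Their constants are not tuning advice, and we report no experiments.

## 3 Centered Magneto: A Backbone for Successive Modalities

### 3.1 Architecture: Centered Sub-LayerNorm

For $u,v\in\mathbb R^d$, write $\langle u,v\rangle=u^\top v/d$ and $\|u\|^2=\langle u,u\rangle$. Let $P$ subtract the mean of a vector. Let $P_H$ subtract the mean within each of $H$ heads of size $d/H$. For a fixed $\varepsilon>0$, put

$$\mathrm{LN}(v)=Pv/\sqrt{\|Pv\|^2+\varepsilon}.$$

The network is any sequence of the sublayers

$$\mathrm{FFN}(x)=x+W^2\,\mathrm{LN}\big(\phi(PW^1\mathrm{LN}(x))\big),$$

$$\mathrm{MSA}(x)=x+W^O\,\mathrm{LN}\big(\mathrm{Attention}(P_HW^Q\mathrm{LN}(x),\,P_HW^K\mathrm{LN}(x),\,P_HW^V\mathrm{LN}(x))\big).$$

Attention uses softmax with any mask, and its logits are divided by the head size. The **backbone** $W=(W_j)$ is the collection of these $d\times d$ matrices. Initially $W_j$ has independent $\mathcal N(0,\gamma_j^2/d)$ entries.

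A modality owns at most $e^{\sqrt d}$ **private vectors**, initialized independently from $\mathcal N(0,I_d)$. Each input token is a linear combination of private vectors. This covers word and position embeddings as well as linear projections of patches or audio frames. An output is $y=\langle r,\mathrm{LN}(x)\rangle$, where $r$ is private and $x$ is the final state of a token. The prediction is $f=y/\tau$.

### 3.2 Training: Feature-Learning Strength

Measure the parameters $\theta$ by

$$|\theta|^2=\sum_j\|W_j\|_F^2+\sum_{e\text{ private}}\|e\|^2 .$$

Let $g_{io}$ be the gradient, in this metric, of output $o$ on example $i$. We compute it by backpropagation with entrywise clipping: the operation $\phi'(z)\odot v$ is replaced by $\phi'(z)\odot\mathrm{cl}(v)$. A step of size $s_t$ on a batch $\mathcal B_t$ is

$$\theta_{t+1}=\theta_t-\frac{\tau s_t}{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\sum_o\chi_{io}\,\Lambda_tg_{io},\qquad \chi_i=\nabla\ell_i(y_i/\tau).\tag{1}$$

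Here $\Lambda_t$ multiplies each matrix and each private vector by its own nonnegative rate. The batches and rates are fixed independently of the initialization.

Without clipping, this is SGD in the maximal-update parameterization (Yang and Hu, 2021) with feature-learning strength $\tau$ (Chizat et al., 2019; Bordelon and Pehlevan, 2022). Predictions move on the scale $s_t$, and features on the scale $\tau s_t$. The kernel regime is $\tau\asymp d^{-1/2}$. We allow constant $\tau$.

**Standing assumptions.** One arbitrary constant $b$ bounds:

- the numbers of sublayers and heads;
- the numbers of tokens, outputs and private vectors used by one example;
- the input coefficients, the rates in $\Lambda_t$, and $\gamma_j$, $1/\gamma_j$, $1/\varepsilon$;
- $|\phi(0)|,|\phi'|,|\phi''|,|\mathrm{cl}|,|\mathrm{cl}'|$, where $\phi\in C^2$ and $\mathrm{cl}\in C^1$;
- the gradients and Hessians of the $C^2$ losses $\ell_i$;
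- the total step size $\sum_ts_t$.

GELU and cross-entropy qualify. The numbers of examples and steps are unrestricted and may exceed $d$.

### 3.3 Guarantee: The Backbone Hides Its Features

> **GOAL:** Later training that receives only the backbone should neither change what was learned nor suffer from it.

**Theorem 3.1 (No forgetting).** *For every $b$ there are positive constants $\tau_0,s_0,d_0,C$ with the following property. Train centered Magneto by (1) under the standing assumptions, with $d\ge d_0$, $0<\tau\le\tau_0$ and all $s_t\le s_0$. Let $W$ be the trained backbone.*

*Let $D=(D_j)$ be any measurable function of $W$ and of randomness independent of the initialization. Suppose that, for some $R,S\ge1$ and all $j$,*

$$\|D_j\|_{\rm op}\le R,\qquad \|D_j\|_F^2\le S.$$

*Fix any example of the modality, and evaluate it with the trained private vectors. Every activation $v$ of its forward pass satisfies*

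$$\mathbb E\min\{1,\|v(W+D)-v(W)\|\}\le CR^C(S/d)^{1/4}.$$

*The same bound holds for each output $y$.*

Residual states are compared modulo their mean, which the network never reads.

The later learner may know the first modality's data and may use unlimited computation. It is denied only the private vectors and earlier checkpoints. Since $\|D_j\|_{\rm op}\le\|D_j\|_F$, the theorem covers in particular $d^c$ later steps of any optimizer whose steps have bounded Frobenius norm, for some $c=c(b)>0$.

The error vanishes at fixed $\tau$, even when $D$ is much larger than everything the first stage learned. By contrast, the update $D=W^{\rm init}-W$ has norm $O(\tau)$ and undoes all learning in the backbone. The theorem says that such an update cannot be found from $W$.

**Theorem 3.2 (No handicap).** *Under the same training assumptions, the laws of $W$ and $W^{\rm init}$ satisfy*

$$\mathrm{TV}(W,W^{\rm init})\le C(\tau+d^{-1/2}).$$

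*Moreover, for some $c=c(b)>0$ and every measurable $\psi$ with values in $[0,1]$,*

$$\mathbb E\psi(W)\le2\sqrt{\mathbb E\psi(W^{\rm init})}+e^{-cd}.$$

Take $\psi$ to be the failure probability of any later training procedure, as a function of its starting backbone. If that procedure succeeds with probability tending to one from scratch, it does so from $W$. This allows the guarantee to be iterated.

**Corollary 3.3 (Several modalities).** *Fix $K$. Train $K$ modalities in sequence on one backbone, each with its own private vectors and with training settings as in Theorem 3.1. Then apply any update as in that theorem, with $R=O(1)$ and $S=o(d)$. For each modality, the activations on a fixed example differ from their values at the end of its own stage by $o(1)$ in probability as $d\to\infty$. The threshold $\tau_0$ does not depend on $K$.*

**Outline of the derivation.** Consider two runs that end at the same backbone $A$, with increments $\Delta$ and $\Delta'$. Let $B$ and $B'$ be the derivatives of these increments with respect to their initial backbones. In the variable $A-\Delta-\Delta'$, the second moment of the likelihood ratio becomes a Gaussian integral with weight

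$$\frac{\exp(d\langle\Delta,\Delta'\rangle_F)}{|\det(I-B'B)|}.$$

The logarithms of both factors are controlled by $\tau^2dQ^2$, where $Q$ measures the overlap between the runs. Centering makes $\sqrt d\,Q$ sub-Gaussian, so the integral is bounded for small constant $\tau$. Appendices A–C give the proof.

## 4 Comparison with Other Regimes and Architectures

**Theorem 4.1.** *Take one feed-forward sublayer with GELU, unit gains and a fixed step size. Let $\mathrm{cl}$ be odd, nondecreasing and equal to the identity near zero. In each case below there are a task of at most two steps and an update $D$, computed from the trained backbone and independent noise, such that the stated effect occurs and $\|D\|_{\rm op}=O(1)$, with probability tending to one as $d\to\infty$.*

1. ***Centered Sub-LN, sufficiently large $\tau$.*** *A rank-one $D$ flips the learned output from near $1$ to near $-1$.*
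2. ***Centered Sub-LN, any $\tau>0$.*** *An update with $\|D\|_F^2\le2d$ erases the learned output.*
3. ***Pre-LN or Post-LN, any $\tau>0$.*** *A rank-one $D$ shrinks the learned output by a constant factor.*
4. ***Unmodified Sub-LN, every sufficiently small $\tau>0$.*** *A rank-one $D$ changes a pre-activation by an amount bounded away from zero.*

In the last two cases, the all-ones vector gives the features away. Pre-LN and Post-LN activations have a component along it. Sub-LN removes that component from the forward pass, but the backward pass can still write a feature into the column sums of $W^1$. The proof is in Appendix D.

## 5 Conclusion

With centering on both sides of each matrix, a wide Sub-LN Transformer has a width-independent range of feature learning in which a trained modality is protected from arbitrary norm-bounded later training. The same hiding limits transfer: in this range, a backbone without its embeddings is nearly as uninformative as a random one.

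We do not locate the exact threshold, and our $\tau_0$ depends on depth and total step size. Simultaneous training, in which another learner sees successive checkpoints, is not covered.

## A Sensitivity of a Training Run

Constants $c,C>0$ depend only on $b$ and may change between lines. Throughout, $d$ is large and $\tau\le1$ is small. We write $\|\cdot\|_*$ for the nuclear norm.

### A.1 Setup

The network depends on $W_j$ only through $A_j=P_j^{\rm out}W_jP_j^{\rm in}$. The pair $(P_j^{\rm out},P_j^{\rm in})$ is $(P,P)$ for $W^1,W^2$, is $(P_H,P)$ for $W^Q,W^K,W^V$, and is $(P,P_H)$ for $W^O$. The remainder of $W_j$ is independent of $A_j$ and is never updated.

We absorb the gains into scalar multiplications and rates. Write $\theta=(A,\omega)$, where $\omega$ collects the private vectors and $A$ lies in the space $\mathcal H$ of centered matrix tuples. The initial density is

$$\rho(\theta)\propto e^{-d|\theta|^2/2}.$$

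We also write $\rho$ for its marginals. We use two standard facts about this measure (Boucheron et al., 2013):

- An $L$-Lipschitz real function satisfies $\mathbb P(|F-\mathbb EF|>x)\le2e^{-dx^2/(2L^2)}$.
- A Lipschitz vector-valued function satisfies the Poincaré inequality $\mathbb E\|F-\mathbb EF\|^2\le d^{-1}\mathbb E\|\partial F\|_{\rm HS}^2$.

Let $\mathcal K_n$ be the convex set on which all $\|A_j\|_{\rm op}\le n$ and all private vectors have $\|e\|\le n$. Let $\mathcal G$ be the interior of $\mathcal K_3$. Since $\mathbb E\|A_j\|_{\rm op}\le2$, concentration and a union bound give $\mathbb P(\theta_0\notin\mathcal G)\le e^{-cd}$.

**Passes.** A *pass* $i$ is the computation of all $y_{io}$ and $g_{io}$ for one example at one step. Its weight is $w_i=s_t/|\mathcal B_t|$. We append the test example as a final pass with weight $1$ and zero loss. Thus $\sum_iw_i\le b+1$.

A pass has at most $C$ operations. Each is either a product with some $A_j$ or $A_j^\top$, or a $C^1$ function of earlier vectors and scalars. These functions are bounded and Lipschitz on $\|\cdot\|$-bounded sets, uniformly in $d$. They consist of projections, linear combinations, inner products, $\phi$, softmax, LayerNorm, the backward maps of the last two, and $\phi'(z)\odot\mathrm{cl}(v)$. This final operation is the only place where clipping is needed.

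**Queries.** A *query* $a$ is a vector fed to $A_j$ or $A_j^\top$, and it inherits the weight $w_a$ of its pass. **Every query is centered.** The matrix part of $g_{io}$ is a sum of at most $C$ terms $pu^\top/d$, where $p$ and $u$ are queries of pass $i$ on the two sides of one matrix. We absorb $\Lambda_t$ into $g_{io}$.

For $M\in\mathcal H$, let $\mathcal Q_aM$ be $M_ja$ or $M_j^\top a$, according to the side of $a$. Let $\mathcal QM=(\mathcal Q_aM)_a$, with values in the space $\mathcal E$ of centered families normed by $\|\xi\|_{\mathcal E}^2=\sum_aw_a\|\xi_a\|^2$.

On $\mathcal K_5$ all vectors of a pass have norm at most $C$. A step therefore moves $\theta$ by at most $C\tau s_t$, even when measured by the sum of all nuclear norms and private-vector norms. For small $\tau$, a run started in $\mathcal K_n$ stays in $\mathcal K_{n+1}$ for $n=3,4$. Its endpoint $\theta_T$ satisfies

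$$|\theta_T-\theta_0|\le C\tau,\qquad \big||\theta_T|^2-|\theta_0|^2\big|\le C\tau.\tag{2}$$

The second bound uses the duality of the nuclear and operator norms. We write $\Delta=A_T-A_0$.

### A.2 One run

**Lemma A.1.** *Compare runs started at $\theta_0,\tilde\theta_0\in\mathcal K_4$, and put $\xi_a=\mathcal Q_a(\tilde A_0-A_0)$ using the queries of the first run. Every vector or scalar $v$ of a pass satisfies*

$$\|\tilde v-v\|\le C|\tilde\omega_0-\omega_0|+\sum_ak_{va}\|\xi_a\|.$$

*Here $k_{va}=C$ if the product with $a$ is needed for $v$ in the same pass, $k_{va}=Cw_a$ if $a$ belongs to an earlier step, and $k_{va}=0$ otherwise. Also,*

$$\partial_{A_0}v=\sum_aJ_{va}\mathcal Q_a,\qquad\|J_{va}\|_{\rm op}\le k_{va}.$$

*Proof.* Let $\delta_t=|(\tilde\theta_t-\tilde\theta_0)-(\theta_t-\theta_0)|$. At step $t$, the error of the product with $a$ is at most $C\|\tilde a-a\|+\|\xi_a\|+C\delta_t$. By induction within pass $i$, the error in $v$ is at most $C$ times the sum of $|\tilde\omega_0-\omega_0|$, $\delta_t$, and the $\|\xi_a\|$ needed for $v$ in that pass.

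Let $E_i$ be the largest error in pass $i$. Since $\tau|\tilde\chi_i-\chi_i|\le CE_i$ and $|\chi_i|\le C$,

$$\delta_{t+1}\le\delta_t+C\sum_{i\in\mathcal B_t}w_iE_i.$$

Grönwall's inequality and $\sum w_i\le C$ give the first claim, with constants independent of $\tau$.

In the linearized run, a perturbation $M$ of $A_0$ enters only through the vectors $\mathcal Q_aM$. The same estimates hold with arbitrary inputs $\xi_a$ in their place. Taking one nonzero input at a time gives the second claim. ∎

In particular, each $v$ is $C$-Lipschitz in $\theta_0$. When $\tilde\omega_0=\omega_0$, both the actual and the linearized errors satisfy

$$\Big(\sum_iw_iE_i^2\Big)^{1/2}\le C\|\xi\|_{\mathcal E}.\tag{3}$$

### A.3 Two runs

Consider two runs on the same data, both started in $\mathcal K_4$, and mark the second with primes. Put $q_{aa'}=\langle a,a'\rangle$ when the two queries are on the same side of the same matrix, and $q_{aa'}=0$ otherwise. The **overlap** $Q$ is defined by

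$$Q^2=\sum_{a,a'}w_aw_{a'}q_{aa'}^2.$$

The adjoint $\mathcal Q_a^*$ sends $v$ to $va^\top/d$ or its transpose. Hence $\mathcal Q_a\mathcal Q_{a'}^*$ equals $q_{aa'}I$ for queries on the same side of a matrix. It has rank at most one and norm at most $C$ for queries on opposite sides, and it vanishes for different matrices. Therefore

$$\|\mathcal Q_a\mathcal Q_{a'}^*\|_*\le d|q_{aa'}|+C,\qquad\|\mathcal Q'\mathcal Q^*\|_{\rm HS}^2\le dQ^2+C.\tag{4}$$

We also use the elementary bound

$$|\det(I-X)|\ge e^{-2\|X\|_*}\quad\text{when }\|X\|_{\rm op}\le\tfrac12.\tag{5}$$

**Lemma A.2.** *Let $B=\partial_{A_0}\Delta$ and $B'=\partial_{A_0'}\Delta'$.*

1. *$|\langle\Delta,\Delta'\rangle_F|\le C\tau^2Q^2$ and $\|\mathcal Q\Delta'\|_{\mathcal E}\le C\tau Q$.*
2. *For a third run started at $(\tilde A_0,\omega_0)\in\mathcal K_4$,*
$$\|\mathcal Q'(\tilde\Delta-\Delta)\|_{\mathcal E}\le C(\tau+Q)\|\mathcal Q(\tilde A_0-A_0)\|_{\mathcal E}.$$
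3. *If $\tau+Q\le c$, then $|\det(I-B'B)|\ge\exp\big(-C(\tau^2+1/d)(dQ^2+1)\big)$.*

*Proof.* We have $\langle pu^\top/d,\,p'u'^\top/d\rangle_F=\langle p,p'\rangle\langle u,u'\rangle$. Also $\mathcal Q_{a'}(pu^\top/d)$ is $p\langle u,a'\rangle$, $u\langle p,a'\rangle$ or zero. Summing and applying Cauchy–Schwarz proves part 1.

In the rest of the proof, $g_{io}$ denotes the matrix part. For scalar families $z$ normed by $\sum w_iz_{io}^2$, define $\mathcal Tz=\sum w_iz_{io}g_{io}$. The same identities give $\|\mathcal Q'\mathcal T\|_{\rm HS}\le CQ$. Now

$$\tilde\Delta-\Delta=-\mathcal T\big(\tau(\tilde\chi-\chi)\big)-\tau\sum_{i,o}w_i\tilde\chi_{io}(\tilde g_{io}-g_{io}).\tag{6}$$

By (3), the argument of $\mathcal T$ has norm at most $C\|\xi\|_{\mathcal E}$, and the second term has Frobenius norm at most $C\tau\|\xi\|_{\mathcal E}$. This proves part 2.

For part 3, linearize (6), using $\delta(pu^\top/d)=\mathcal Q_u^*\delta p+\mathcal Q_p^*\delta u$. By (3),

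$$B=\mathcal L\mathcal Q,\qquad\mathcal L=\mathcal T\mathcal L_1+\tau\mathcal Q^*\mathcal L_2,\qquad\|\mathcal L_1\|_{\rm op},\|\mathcal L_2\|_{\rm op}\le C.$$

Together with (4), this gives

$$\|\mathcal Q'\mathcal L\|_{\rm op}\le C(\tau+Q),\qquad\|\mathcal Q'\mathcal L\|_{\rm HS}^2\le C(Q^2+\tau^2dQ^2+\tau^2).$$

The same bounds hold for $\mathcal Q\mathcal L'$. Finally,

$$\det(I-B'B)=\det\big(I-(\mathcal Q\mathcal L')(\mathcal Q'\mathcal L)\big).$$

The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, so (5) applies. ∎

## B Overlap of Runs with a Common Initial Backbone

Let $Q^\circ(A,\omega,\omega')$ be the overlap of the runs **started** at $(A,\omega)$ and $(A,\omega')$. To define it everywhere, first project the starting points onto $\mathcal K_4$. This projection is $1$-Lipschitz and acts separately on $A$ and $\omega$.

**Lemma B.1.** *If $A,\omega,\omega'$ are independent with densities $\rho$, then $\mathbb E\exp(cd\,Q^{\circ2})\le2$.*

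*Proof.* By Lemma A.1, each $q_{aa'}$ is $C$-Lipschitz. It is therefore sub-Gaussian about its mean on the scale $C/\sqrt d$. We must bound the mean on the same scale.

Put $\mu_a(A)=\mathbb E_\omega a$ and $m_a^2=\mathbb E\|\mu_a\|^2$. The runs are independent given $A$, so

$$|\mathbb Eq_{aa'}|\le m_am_{a'},\qquad\mathbb E|q_{aa'}|\le m_am_{a'}+C/\sqrt d.\tag{7}$$

Permute the coordinates of the residual stream, of one feed-forward hidden layer, or of one head, together with the corresponding parameters. This preserves $\rho$ and $\mathcal K_4$ and commutes with training. Hence $\mathbb Ea$ is constant on each block on which $a$ is centered. It follows that $\mathbb E\mu_a=0$.

Apply the Poincaré inequality to $\mu_v$ for a query $v$, and let $v'$ be its copy in the second run:

$$m_v^2\le\frac1d\,\mathbb E\|\partial_A\mu_v\|_{\rm HS}^2=\frac1d\,\mathbb E\operatorname{tr}\big(\partial_Av\,(\partial_Av')^*\big).$$

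The trace is always at most $Cd$ in absolute value, so starting points outside $\mathcal G$ contribute at most $Ce^{-cd}$. On $\mathcal G$ we use Lemma A.1, (4) and (7). Since $\sum_ak_{va}\le C$,

$$m_v^2\le\sum_{a,a'}k_{va}k_{va'}\,\mathbb E|q_{aa'}|+\frac Cd\le\Big(\sum_ak_{va}m_a\Big)^2+\frac C{\sqrt d}.$$

Let $M_t$ be the largest $m_v$ at step $t$. Induction over the boundedly many operations of a pass yields

$$M_t\le C\sum_{t'<t}s_{t'}M_{t'}+Cd^{-1/4}.$$

By Grönwall's inequality, $M_t\le Cd^{-1/4}$. Thus $|\mathbb Eq_{aa'}|\le C/\sqrt d$, and $\mathbb E\exp(cd\,q_{aa'}^2)\le2$ for every pair. The weights $w_aw_{a'}$ have bounded sum, so Jensen's inequality finishes the proof. ∎

## C Runs with a Common Final Backbone

### C.1 The density after training

On $\mathcal K_5$, a step has the form $\theta\mapsto\theta-s_tV_t(\theta)$ with $V_t$ $C$-Lipschitz. The derivative of $V_t$ is a batch average of boundedly many terms

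$$\tau\chi_{io}\,\partial g_{io}+g_{io}\otimes\tau\,\partial\chi_{io}.$$

The first term has norm at most $C\tau$. Its rank is at most $Cd$, because a pass reads a perturbation through at most $C$ vectors. The second has rank at most one and norm at most $C$. Hence $\|\partial V_t\|_*\le C\tau d+C$.

Choose $s_0$ so that $s_tV_t$ is $\frac12$-Lipschitz. The training map $\Phi:\theta_0\mapsto\theta_T$ is then a $C^1$ diffeomorphism from $\mathcal G$ onto its image. By (5), its absolute Jacobian $\mathcal J$ is at least $e^{-C\tau d-C}$.

Let $\pi$ be the sub-probability density of $\theta_T$ on the event $\theta_0\in\mathcal G$. By (2),

$$\pi(\theta_T)=\rho(\theta_0)/\mathcal J\le e^{C\tau d+C}\rho(\theta_T).\tag{8}$$

Define the measure

$$\mathcal M(dA,d\omega,d\omega')=\frac{\pi(A,\omega)\,\pi(A,\omega')}{\rho(A)}\,dA\,d\omega\,d\omega'.$$

Each point where this density is positive determines two runs **ending** at the same backbone $A$. Let $Q$ be their overlap.

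### C.2 The second moment

**Lemma C.1.** *For $\tau\le\tau_0$,*

$$\int d\mathcal M\le1+C(\tau^2+1/d),\qquad\int Q^2\,d\mathcal M\le C/d.$$

*Proof.* Fix a small constant $q_0$ such that, for $\tau,Q\le q_0$, the factor in Lemma A.2(2) is at most $\frac12$ and Lemma A.2(3) applies. We choose $\tau_0\le q_0$ afterwards.

**Step 1: large overlap.** Each run starts within $C\tau$ of its endpoint. Lemma A.1 therefore gives $|Q-Q^\circ(A,\omega,\omega')|\le C\tau$. By (8) and Lemma B.1, for small $\tau_0$,

$$\mathcal M(Q>q_0)\le e^{C\tau d+C}\,\mathbb P(Q^\circ>q_0/2)\le e^{-cd}.$$

Since $Q\le C$, this region is negligible in both integrals.

**Step 2: an injective change of variables.** Let $(A_0,\omega_0)$ and $(A_0',\omega_0')$ be the two starting points. Define

$$\Psi(A,\omega,\omega')=(G,\omega_0,\omega_0'),\qquad G=A-\Delta-\Delta'.$$

Then $A_0=G+\Delta'$ and $A_0'=G+\Delta$.

Suppose that a point with $Q\le q_0$ and a second point, marked with tildes, have the same image. Then

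$$\tilde A_0-A_0=\tilde\Delta'-\Delta',\qquad\tilde A_0'-A_0'=\tilde\Delta-\Delta.$$

Put $x=\|\mathcal Q(\tilde A_0-A_0)\|_{\mathcal E}$ and $x'=\|\mathcal Q'(\tilde A_0'-A_0')\|_{\mathcal E}$. Lemma A.2(2) gives $x'\le x/2$ and $x\le x'/2$, so $x=x'=0$. By (3) the increments coincide, and hence so do the points. Thus $\Psi$ is injective on $\{Q\le q_0\}$.

**Step 3: its Jacobian.** Allow the final backbones $A$ and $A'$ to differ, and consider

$$(A,\omega,A',\omega')\mapsto(A_0+A_0'-A,\ \omega_0,\ \omega_0',\ A-A').$$

This map preserves $A-A'$, so on $\{A=A'\}$ it has the same absolute Jacobian as $\Psi$. It is the composition of $\Phi^{-1}\times\Phi^{-1}$ with

$$(A_0,\omega_0,A_0',\omega_0')\mapsto(A_0'-\Delta,\ \omega_0,\ \omega_0',\ A_0+\Delta-A_0'-\Delta').$$

The latter map has absolute Jacobian

$$\left|\det\begin{pmatrix}-B&I\\ I+B&-I-B'\end{pmatrix}\right|=|\det(I-B'B)|.$$

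Hence $|\det\partial\Psi|=|\det(I-B'B)|/(\mathcal J\mathcal J')$. Expanding squares also gives

$$|A_0|^2+|A_0'|^2-|A|^2=|G|^2-2\langle\Delta,\Delta'\rangle_F.$$

On $\{Q\le q_0\}$, the density of $\mathcal M$ is therefore exactly

$$\rho(G)\rho(\omega_0)\rho(\omega_0')\;\frac{\exp(d\langle\Delta,\Delta'\rangle_F)}{|\det(I-B'B)|}\;|\det\partial\Psi|.\tag{9}$$

**Step 4: integration.** Both $(G,\omega_0)$ and $(G,\omega_0')$ lie in $\mathcal K_4$. Moving the first run's start from $A_0$ to $G$ produces $\xi=-\mathcal Q\Delta'$, which has norm at most $C\tau Q$ by Lemma A.2(1). The second run is symmetric. Thus (3) gives

$$|Q-Q^\circ(G,\omega_0,\omega_0')|\le C\tau Q,$$

and so $Q\le2Q^\circ(G,\omega_0,\omega_0')$ for small $\tau_0$.

By Lemma A.2, the fraction in (9) is at most $\exp(\eta(dQ^{\circ2}+1))$, where $\eta=C(\tau^2+1/d)$. Since $\Psi$ is injective, for $k\in\{0,2\}$,

$$\int_{Q\le q_0}Q^k\,d\mathcal M\le\mathbb E\Big[(2Q^\circ)^k\,e^{\eta(dQ^{\circ2}+1)}\Big].$$

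Take $\tau_0$ small and $d$ large, so that $\eta$ is at most half the constant $c$ of Lemma B.1. For $k=0$, Jensen's inequality bounds the right side by $e^\eta2^{\eta/c}\le1+C\eta$. For $k=2$, it is at most $C/d$. ∎

### C.3 Proof of Theorem 3.1

Replace $D_j$ by its centered, gain-rescaled version, which increases its norms by at most a constant factor. The uncentered part of $W$ and the later learner's randomness are independent of $\theta_0$. Averaging over them, define $F(A)=\mathbb E[D_j^\top D_j\mid A]$. Then $\|F(A)\|_F\le CR\sqrt S$.

Let $a=a(A,\omega)$ be an input to $A_j$ in the forward test pass. By Cauchy–Schwarz in $L^2(\rho)$,

$$\begin{aligned}\mathbb E\big[\mathbf 1_{\theta_0\in\mathcal G}\|D_ja\|^2\big]&=\int\Big\langle F(A),\int\frac{aa^\top}d\,\pi(A,\omega)\,d\omega\Big\rangle_FdA\\&\le CR\sqrt S\,\Big(\int\langle a,a'\rangle^2\,d\mathcal M\Big)^{1/2}\le CR\sqrt{S/d}.\end{aligned}$$

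Here $a'=a(A,\omega')$. The last step uses Lemma C.1 and $\langle a,a'\rangle^2\le Q^2$, which holds because the test pass has weight one.

Now compare the forward passes at $A$ and $A+D$. Every forward operation is globally Lipschitz or bilinear, and all matrices have operator norm at most $CR$. By induction, on the event $\theta_0\in\mathcal G$, every activation and output changes by at most

$$CR^C\sum_a\|\mathcal Q_aD\|,$$

where $a$ ranges over the boundedly many forward queries at $A$. Take expectations and add $\mathbb P(\theta_0\notin\mathcal G)\le e^{-cd}$. ∎

### C.4 Proofs of Theorem 3.2 and Corollary 3.3

Let $\bar\pi(A)=\int\pi(A,\omega)\,d\omega$. Its mass is at least $1-e^{-cd}$, and $\int\bar\pi^2/\rho=\int d\mathcal M$. By Lemma C.1,

$$\int\frac{(\bar\pi-\rho)^2}\rho\le C(\tau^2+1/d).$$

Cauchy–Schwarz gives the total variation bound. It also gives $\int\psi\bar\pi\le2(\int\psi\rho)^{1/2}$ for $0\le\psi\le1$. Adding the missing mass, and averaging over the independent uncentered part of $W$, proves Theorem 3.2. ∎

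For the corollary, apply Theorem 3.2 one stage at a time. An event about the subsequent training that has vanishing probability from a fresh backbone still has vanishing probability after any fixed number of earlier stages. In particular, with probability tending to one, all stages start in $\mathcal G$ and have increments of Frobenius norm at most $C\tau$.

Suppose first that stage $k$ starts from a fresh backbone. The sum of all later updates is a function of its final backbone and of independent randomness. With probability tending to one, this sum has operator norm $O(1)$ and squared Frobenius norm $o(d)$. Replace it by zero otherwise, and apply Theorem 3.1. The preceding paragraph then removes the assumption of a fresh start. ∎

## D Proof of Theorem 4.1

All limits are in probability as $d\to\infty$. Let $s$ be the step size and put $\beta=\tau s$.

**Base task.** Take one token $e$, an independent readout $r$, and the loss $\ell=-f$. Train only $W^2$, for one step. Let $u$ be the input of $W^2$, let $\nu=\lim\|u\|^2>0$, and put $\sigma^2=1+\nu+\varepsilon$.

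Before the step, $x=e+W^2u$ is independent of $r$. Hence $y\to0$, and the backpropagated vector is $p=r/\sigma+o(1)$. The step adds $\beta pu^\top/d$ to $W^2$, so $x$ gains $\alpha r+o(1)$ with $\alpha=\beta\nu/\sigma$. The learned output satisfies

$$y\to\alpha/\sqrt{\sigma^2+\alpha^2}>0.$$

This computation applies to all four architectures, each with its own $\nu$.

**Case 1.** The initial $W^2$ has operator norm at most $3$ with probability tending to one. The best rank-one approximation $M$ of the trained $W^2$ then satisfies $\|M-\beta pu^\top/d\|_{\rm op}\le6$. With $D=-2M$,

$$\|W^2+D+\beta pu^\top/d\|_{\rm op}\le15.$$

The final state changes from $\alpha r+O(1)$ to $-\alpha r+O(1)$. The output therefore changes from $1-O(1/\alpha)$ to $-1+O(1/\alpha)$.

**Case 2.** Take $D=-W^2$. Then $\|D\|_F^2/d\to1$, the final state is $e$, and $y\to0$.

**Case 3.** Here $u=\phi(z)$, and its mean converges to some $\mu>0$. Add $D=v\mathbf 1^\top/d$ to $W^2$, where $v$ is an independent standard Gaussian vector. The state gains $\mu v+o(1)$, so $y\to\alpha/\sqrt{\sigma^2+\alpha^2+\mu^2}$.

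**Case 4.** Use tokens $e_1$ and $e_2=\varrho e_1+\sqrt{1-\varrho^2}\,e'$ with the same readout and loss. First train only $W^2$ on $e_1$. Then train only $W^1$ on $e_2$.

The coordinates of the two initial pre-activations $z_1,z_2$ converge empirically to a Gaussian pair $(Z_1,Z_2)$ with correlation $\varrho$. Put

$$t^2=\operatorname{Var}\phi(Z_1)+\varepsilon,\qquad U_k=\frac{\phi(Z_k)-\mathbb E\phi(Z_k)}t,\qquad\kappa=\mathbb EU_1U_2.$$

Let $W_0^2$ be the initial matrix. In the second step,

$$x=e_2+W_0^2u_2+\frac{\beta\kappa}\sigma r+o(1),\qquad p_2=\frac r{\sigma_2}-\frac{yx}{\sigma_2^2}+o(1),$$

where $\sigma_2^2=\sigma^2+\beta^2\kappa^2/\sigma^2$ and $y\to\beta\kappa/(\sigma\sigma_2)$.

Given $W_0^2u_2$ and the other initial parameters, $W_0^2$ is still Gaussian on $u_2^\perp$. Therefore

$$(W^2)^\top p_2=\Gamma+\frac{\beta(1-y^2)}{\sigma\sigma_2}u_1-\frac y{\sigma_2^2}u_2+o(1).$$

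The vector $\Gamma$ has independent centered Gaussian entries and is independent of $z_1,z_2$. Its variance tends to $\sigma^{-2}$ as $\beta\to0$.

Backpropagation through the inner LayerNorm applies $v\mapsto(Pv-u_2\langle u_2,v\rangle)/t+o(1)$. Clipping and multiplying by $\phi'(z_2)$ then gives a vector $g$, and the step adds $\beta g\,\mathrm{LN}(e_2)^\top/d$ to $W^1$. Since $\mathrm{cl}$ is odd and nondecreasing, the mean of $g$ converges to

$$\bar g=c_1\beta\,\mathbb E\big[\phi'(Z_2)(U_1-\lambda\kappa U_2)\big]+o(\beta)\qquad(\beta\to0).$$

Here $c_1>0$ and $\lambda=1+(1-\nu)/\sigma^2$ do not depend on $\varrho$.

Let $\phi_k$ be the orthonormal Hermite coefficients of $\phi(Z_1)$. For a constant $\lambda'$, the expectation above is a positive multiple of

$$\sum_{k\ge1}\varrho^k\phi_k\big(\sqrt{k+1}\,\phi_{k+1}-\lambda'\phi_k\big).$$

The odd part of GELU is linear, so $\phi_1\ne0$ and $\phi_3=0$. Also $\phi_2\ne0$, because $\mathbb E\phi''(Z_1)>0$. If the series vanished identically, its $\varrho^2$ coefficient would force $\lambda'=0$, and its $\varrho$ coefficient would then force $\phi_2=0$. So for some $\varrho\in(0,1)$ we have $\bar g\ne0$ for all sufficiently small $\beta>0$.

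Finally, add $D=v\mathbf 1^\top W^1/d$ to the trained $W^1$, where $v$ is an independent standard Gaussian vector. This update has rank one and bounded norm. It changes the pre-activation of $e_2$ by

$$D\,\mathrm{LN}(e_2)=\Big(\frac{\beta\bar g}{1+\varepsilon}+o(1)\Big)v,$$

whose norm has a positive limit. ∎
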